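\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newcommand{\F}{\mathbb{F}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Polylogarithmically Many Wires and Probes per Output for
  Every Sufficiently Tall GF(2) Matrix via Nonlinear Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
Let $M$ be any $m\times n$ matrix over GF(2) with $m\ge 2^{(\log n)^c}$,
where $c$ is an absolute constant and $n$ is large. We construct a
circuit with arbitrary Boolean gates that computes $Mx$ with
$(\log n)^{O(1)}$ wires per output. We also construct a data structure
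that stores $m/\log n$ bits about $x$ and returns any entry of $Mx$
after $(\log n)^{O(1)}$ bit probes. Only wires and probes are charged.
For quasi-polynomial $m$ and almost every $M$, a circuit of additions
needs $n^{1-o(1)}$ wires per output, and a linear data structure with
$m/2$ cells needs $n^{1-o(1)}$ probes. Nonlinear operations therefore
reduce the cost per output of a linear map exponentially. In that range
our probe count is optimal up to a polynomial. For every fixed $\eta>0$,
cost $n^{\eta}$ is reached as soon as $m$ is a sufficiently large power
of $n$. The data structure extends to queries of low probabilistic
degree. It gives a protocol with $o(m)$ advice and polylogarithmic
communication for the multiphase game on quasi-polynomially many sets.
\end{abstract}

\section{Overview}\label{sec:overview}

\textbf{Any $m$ linear forms in $n$ variables over GF(2) can be computed
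with $(\log n)^{O(1)}$ wires per form}, provided that $m$ exceeds a fixed
quasi-polynomial in $n$ and the gates may be arbitrary Boolean
functions. With additions alone, and $m$ at that threshold, almost all
lists of forms cost $n^{1-o(1)}$ wires per form.

Our starting point is Sidebottom's exact minimization of the additions in
a $3\times3$ matrix multiplication scheme (arXiv:2610.27451). There each
side of the scheme is, directly or after transposition, a tall linear
map. Its cost is the number of target forms plus the number of
\emph{helpers}, and lower bounds are certified over GF(2). Every helper is
itself a linear form. We ask how much that restriction can lose on large
tall maps. A long-standing belief, known as the \emph{linearization
conjecture}, is that it loses little (\S\ref{sec:model}). When wires or
memory probes are counted, we show that the loss is exponential.

\begin{theorem}\label{thm:main}
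There is an absolute constant $C\ge2$ with the following property. Let
$n\ge4$ and $\log n\le\lambda\le n$, put $A=\log n/\log\lambda$, and let
$m\ge n^{CA^C}$. Then every $M\in\F^{m\times n}$ has
\begin{enumerate}[label=(\alph*)]
\item a circuit with arbitrary gates, at most $m\lambda^C$ wires and
  depth at most $CA^C$;
\item a nonadaptive data structure with space at most $m/\lambda$ and
  query time at most $\lambda^C$, whose probe positions do not depend on
  the entries of $M$.
\end{enumerate}
\end{theorem}

The choice $\lambda=\log n$ gives the polylogarithmic bounds. For fixed
$0<\eta\le1$ and large $n$, the choice $\lambda=n^{\eta/C}$ gives
$n^\eta$ wires per output in constant depth, and $n^\eta$ probes in space
$m/n^{\eta/C}$, whenever $m\ge n^{C(C/\eta)^C}$. The proof has two
ingredients.

\begin{enumerate}
\item \textbf{A quadratic step} (\S\ref{sec:quad}). After adding a few
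  shared quadratic helpers, each target becomes a quadratic polynomial
  in only $n^{1-\varepsilon}$ linear forms, for an absolute
  $\varepsilon>0$. Those forms do not depend on $M$, and there are far
  fewer helpers than targets.
\item \textbf{Iteration on polynomial targets} (\S\ref{sec:iter}). The
  quadratic step can be applied to each factor of a monomial separately,
  so it can be applied to its own output. Each round doubles the degree
  and shrinks the \emph{logarithm} of the number of forms by a constant
  factor. After $O(\log\log n)$ rounds both the degree and the number of
  forms are polylogarithmic.
\end{enumerate}

The gates and decoders have long descriptions, so Theorem~\ref{thm:main}
is not a running-time bound. It does not affect addition counts such as
Sidebottom's 55, and it does not cover square matrices.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
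\item \textbf{Conventions.} We write $\F=\mathrm{GF}(2)$,
  $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The bracket $[S=T]$ is 1 if
  $S=T$ and 0 otherwise. A vector in $\F^n$ is identified with a linear
  form, and $\mathbf e_i$ is the $i$th unit vector. Polynomials are read as
  functions on $\F^n$ unless they are called formal. For a subspace $X$,
  $X\otimes X$ is the span of the matrices $uv^{\mathsf T}$ with
  $u,v\in X$. Applied to matrices, $\otimes$ is the Kronecker product.
\item \textbf{Layout.} A layout on $n$ variables consists of a finite set
  $R$ of \emph{rows}, a disjoint finite set $W$ of \emph{helper indices},
  and, for each $S\in R$, a set $W_S\subseteq W$ and a subspace
  $X_S\subseteq\F^n$. Its \emph{width} is $\max_S\dim X_S$, its
  \emph{density} is $|W|/|R|$, and its \emph{reach} is $\max_S|W_S|$.
\item \textbf{Splitting.} A layout \emph{splits} a family of targets
  $(f_S)_{S\in R}$ \emph{in degree $D$} if
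  \begin{equation}\label{eq:split}
    f_S=\ell_S+\sum_{w\in W_S}g_w\qquad\text{for all }S\in R,
  \end{equation}
  where each \emph{helper} $g_w$ is a polynomial of degree at most $D$,
  and each \emph{local part} $\ell_S$ is a polynomial of degree at most
  $D$ in the forms of $X_S$.
\item \textbf{Kit.} A kit is a layout on $n$ variables together with
  $n\times n$ matrices $L_S^{T,i}\in X_S\otimes X_S$ and $G_w^{T,i}$, for
  $S,T\in R$, $w\in W$ and $i\in[n]$, such that
  \begin{equation}\label{eq:kit}
    Y_S^{T,i}:=L_S^{T,i}+\sum_{w\in W_S}G_w^{T,i}
    \quad\text{is symmetric, with diagonal }[S=T]\,\mathbf e_i.
  \end{equation}
\end{itemize}

\section{Cost model and history}\label{sec:model}

A \textbf{circuit} is a directed acyclic graph with $n$ inputs and $m$
designated outputs. Each gate computes an arbitrary Boolean function of
its predecessors, and the cost is the number of wires. In an \emph{XOR
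circuit} every gate computes the sum of its predecessors.

A \textbf{data structure} with space $s$ and query time $t$ for functions
$f_1,\dots,f_m$ stores $s$ bits, each an arbitrary function of $x$. It
computes each $f_i(x)$ by a decision tree of depth $t$ on those bits. For
a matrix we take $f_i(x)=(Mx)_i$. The structure is \emph{nonadaptive} if
the positions read do not depend on $x$. It is \emph{linear} if the cells
are linear forms and each answer is a sum of at most $t$ cells.

\begin{center}
\small
\begin{tabular}{@{}l l p{9cm}@{}}
\toprule
year & source & statement \\
\midrule
1956 & Lupanov & counting bounds for computing linear maps by additions \\
2011 & Kedlaya--Umans & a fast nonlinear data structure for one linear
  problem, polynomial evaluation \\
2011 & Jukna--Schnitger & conjecture that depth-2 circuits for linear maps
  can be made linear at little cost \\
2019 & Dvir--Golovnev--Weinstein & the same question for data structures,
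  left open \\
2025 & Ko & $t=\Omega(\min\{\log(m/s),\,n/\log s\})$ for a random matrix
  and any data structure \\
2027 & arXiv:2612.48834 & AND gates can shorten a circuit for a linear map \\
\textbf{here} & Theorem~\ref{thm:main} & polylogarithmic cost per output
  for every sufficiently tall matrix \\
\bottomrule
\end{tabular}
\end{center}

The closest earlier results are the last two in the literature rows. The
preprint arXiv:2612.48834 shows that nonlinear gates can help at all. Ko
offers his lower bound as evidence that they do not help much for most
matrices. Theorems~\ref{thm:main} and~\ref{thm:lower} disprove that
expectation for tall matrices, both for wires (see Jukna's book, Ch.~13)
and for query time at equal space. Conjecture~1 of Jukna and Schnitger
itself charges nothing for reading the middle layer. That measure is
trivial once $s\ge n$, and we say nothing about it.

Several ideas are borrowed. Lemma~\ref{lem:base} uses the derivatives of a
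cubic, as in two-server private information retrieval
(Chor--Goldreich--Kushilevitz--Sudan; Woodruff--Yekhanin). Cutting a
Kronecker power at a threshold, as in Lemma~\ref{lem:thr}, comes from
proofs of non-rigidity (Alman--Williams; Alman).
Equation~\eqref{eq:split} can be read as an index code, a setting in which
Lubetzky and Stav separated nonlinear from linear codes. We also use
Yates's coordinate-by-coordinate evaluation and Newman's sampling argument.

\section{The quadratic step}\label{sec:quad}

\textbf{Problem.} We want a layout of small density and small reach that
splits every family of linear forms, and whose width is polynomially
smaller than the number of variables.

\textbf{Method.} We build kits. A symmetric matrix $Y$ over $\F$ satisfies
$x^{\mathsf T}Yx=\sum_pY_{pp}x_p$ for $x\in\F^n$. So in a kit the functions
$\ell_S^{T,i}=x^{\mathsf T}L_S^{T,i}x$ and
$g_w^{T,i}=x^{\mathsf T}G_w^{T,i}x$ satisfy
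\begin{equation}\label{eq:unit}
  [S=T]\,x_i=\ell_S^{T,i}+\sum_{w\in W_S}g_w^{T,i},
\end{equation}
and $\ell_S^{T,i}$ is quadratic in the forms of $X_S$. Summing over the
nonzero entries $(T,i)$ of a matrix splits its rows in degree 2. We keep
the matrices because they multiply well: a Kronecker product of symmetric
matrices is symmetric, and its diagonal is the Kronecker product of their
diagonals.

\begin{lemma}\label{lem:base}
For $h\ge3$ there is a kit on $h$ variables whose rows are the
three-element subsets $S$ of $[h]$, with $W=[h]$, $W_S=S$, and
$X_S=H_S:=\{v\in\F^h:\sum_{a\in S}v_a=0\}$.
\end{lemma}

\begin{proof}
Fix $T$ and $i$. We find formal quadratic forms with
\begin{equation}\label{eq:formal}
  \ell_S+\sum_{a\in S}g_a=[S=T]\,x_i^2,
\end{equation}
where each $\ell_S$ is zero or a product of two forms in $H_S$. If
$i\notin T$, take $\ell_T=x_i^2$ and let everything else be zero.

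Otherwise write $T=\{i,j,k\}$. Put $g_i=x_jx_k$, $g_j=x_ix_k$,
$g_k=x_ix_j$, and $g_a=0$ for $a\notin T$. For $S=T$ take
$\ell_T=(x_i+x_j)(x_i+x_k)$, which equals $x_i^2+g_i+g_j+g_k$. For
$S\ne T$ take $\ell_S=\sum_{a\in S\cap T}g_a$. Naming the elements of $T$
as $a,b,c$ in a suitable order, this is
\[
  0\ \text{ if }S\cap T=\emptyset,\qquad
  x_bx_c\ \text{ if }S\cap T=\{a\},\qquad
  (x_a+x_b)\,x_c\ \text{ if }S\cap T=\{a,b\}.
\]
In every case the factors lie in $H_S$.

Now replace each product $uv$ by the matrix $uv^{\mathsf T}$. By
\eqref{eq:formal}, the resulting matrix $Y=Y_S^{T,i}$ satisfies
$x^{\mathsf T}Yx=[S=T]x_i^2$ formally. Comparing coefficients gives
$Y_{pq}=Y_{qp}$ and the required diagonal.
\end{proof}

This kit removes one dimension out of $h$, while its density is of order
$h^{-2}$. The gap between $h^{-1}$ and $h^{-2}$ allows amplification. From
now on $K=2304$.

\begin{lemma}\label{lem:thr}
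For every power of two $Z\ge2$ there is a kit on $Z^K$ variables with
width at most $Z^{K-1}$, density at most $1/Z$, reach at most $Z^K$, and
at most $Z^{3K}$ rows.
\end{lemma}

\begin{proof}
Take Lemma~\ref{lem:base} with $h=64$ and call its row set $\Gamma$. Its
density is $64/\binom{64}{3}=1/651$. Put $k=3\log Z$ and $d=128k$, so that
$64^d=Z^K$. The new variables are indexed by $[64]^d$, and the new row set
is $R=\Gamma^d$, of size at most $Z^{3K}$.

For $S,T\in R$ and $i\in[64]^d$, the matrix
$Y_S^{T,i}=\bigotimes_jY_{S_j}^{T_j,i_j}$ is symmetric with diagonal
$[S=T]\mathbf e_i$. Expand each factor by \eqref{eq:kit}. The terms are
indexed by the $4^d$ words $v\in(\Gamma\sqcup[64])^d$ that are
\emph{compatible} with $S$, meaning that each $v_j$ is either the triple
$S_j$ or one of its three elements. The term of $v$ is the Kronecker
product $G_v^{T,i}$ whose $j$th factor is $L_{v_j}^{T_j,i_j}$ if
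$v_j\in\Gamma$ and $G_{v_j}^{T_j,i_j}$ if $v_j\in[64]$. It is determined
by $v$, $T$ and $i$ alone.

Let $W$ be the set of words with at least $k$ letters in $[64]$, and let
$W_S$ consist of those compatible with $S$. The reach is at most
$4^d\le Z^K$. The density is
\[
  \sum_{j\ge k}\binom dj651^{-j}
  \le5^{-k}\Bigl(1+\frac5{651}\Bigr)^{128k}
  \le(\mathrm e/5)^k\le1/Z .
\]

Let $L_S^{T,i}$ be the sum of the terms of the compatible words outside
$W$. For each $j$, extend a basis of $H_{S_j}$ by one \emph{extra} vector
to a basis of $\F^{64}$. Let $X_S$ be spanned by those tensor products of
basis vectors that have fewer than $k$ extra factors. In a word outside
$W$, fewer than $k$ letters are not triples, and a triple in position $j$
contributes a matrix in $H_{S_j}\otimes H_{S_j}$. Hence
$L_S^{T,i}\in X_S\otimes X_S$. Finally,
\[
  \frac{\dim X_S}{64^d}=64^{-d}\sum_{j<k}\binom dj63^{d-j}
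  \le2^k\Bigl(1-\frac1{128}\Bigr)^{128k}
  \le(2/\mathrm e)^k\le1/Z.\qedhere
\]
\end{proof}

The reach in Lemma~\ref{lem:thr} is a power of the number of variables,
which is too large. We therefore keep $Z$ small and take a second kind of
power, in which reaches add. It rests on a telescoping identity: if
$y_j=l_j+\sum_{w\in W_{S_j}}g_{j,w}$ for $j=1,\dots,B$, then
\begin{equation}\label{eq:tele}
  y_1\cdots y_B=l_1\cdots l_B+\sum_{j=1}^B\ \sum_{w\in W_{S_j}}
  l_1\cdots l_{j-1}\,g_{j,w}\,y_{j+1}\cdots y_B .
\end{equation}
This holds for products of functions and for Kronecker products. In our
uses $y_j$ and $l_j$ depend on $S=(S_1,\dots,S_B)$ only through $S_j$, and
$g_{j,w}$ does not depend on $S$. The term $(j,w)$ then depends only on
the word obtained from $S$ by replacing $S_j$ with $w$. We take these
words as the new helper indices:
\begin{equation}\label{eq:power}
  R'=R^B,\qquad W'=\bigsqcup_{j=1}^BR^{j-1}\times W\times R^{B-j}.
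\end{equation}
The density is multiplied by $B$, and the reach by at most $B$.

\begin{lemma}\label{lem:pow}
For every power of two $Z\ge2$ and every $B\ge1$ there is a kit on $Z^{KB}$
variables with width at most $Z^{(K-1)B}$, density at most $B/Z$, reach at
most $BZ^K$, and at most $Z^{3KB}$ rows.
\end{lemma}

\begin{proof}
Take the kit of Lemma~\ref{lem:thr} and apply \eqref{eq:tele} to
$\bigotimes_jY_{S_j}^{T_j,i_j}$, which is symmetric with diagonal
$[S=T]\mathbf e_i$. The first term, $\bigotimes_jL_{S_j}^{T_j,i_j}$, lies
in $X_S\otimes X_S$ for $X_S=\bigotimes_jX_{S_j}$. The remaining terms are
the new matrices $G$, indexed as in \eqref{eq:power}.
\end{proof}

\section{The iteration (polynomial targets)}\label{sec:iter}

\textbf{Problem.} The quadratic step leaves local parts that are not
linear. We could regard them as linear forms in their monomials, but there
are then more variables than we started with.

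\textbf{Method.} We treat each factor of a monomial with its own
coordinate of the row index. The widths of the factors then add, although
their numbers of monomials multiply.

\begin{lemma}\label{lem:poly}
Suppose that a kit on $N$ variables has row set $R$, width $t$, density
$\rho$ and reach $\kappa$. For every $e\ge1$ there is a layout on $N$
variables with row set $R^e$, width at most $et$, density $e\rho$ and
reach at most $e\kappa$ that splits, in degree $2e$, every family of
polynomials of degree at most $e$.
\end{lemma}

\begin{proof}
Use \eqref{eq:power} with $B=e$, and put $X_S=X_{S_1}+\dots+X_{S_e}$.
Since $x_i^2=x_i$, the targets can be written as
\begin{equation}\label{eq:coef}
  f_T=c_T+\sum_{i\in[N]^e}\mu_{T,i}\,x_{i_1}\cdots x_{i_e}
  \qquad(T\in R^e),
\end{equation}
with $c_T,\mu_{T,i}\in\F$. Therefore
\[
  f_S=c_S+\sum_{T,i}\mu_{T,i}\prod_{j=1}^e\bigl([S_j=T_j]\,x_{i_j}\bigr).
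\]
Substitute \eqref{eq:unit} in each factor and apply \eqref{eq:tele}. The
local part is $c_S+\sum_{T,i}\mu_{T,i}\prod_j\ell_{S_j}^{T_j,i_j}$, a
polynomial of degree at most $2e$ in the forms of $X_S$. The helper of a
word in $W'$ is the sum, over $T$ and $i$, of $\mu_{T,i}$ times the
corresponding term of \eqref{eq:tele}. It also has degree at most $2e$.
\end{proof}

\begin{proposition}\label{prop:full}
Let $a\ge2$ be an integer, let $P=a^{2K}$, and let $Z\ge P$ be a power of
two. For every $n\le Z^a$ there is a layout on $n$ variables with
\[
  \text{width}\le Z^{K^2+1},\qquad
  \text{density}\le P/Z,\qquad
  \text{reach}\le PZ^K,\qquad
  |R|\le Z^{3KP},
\]
that splits every family of linear forms in degree $P$.
\end{proposition}

\begin{proof}
Put $r=\lceil K\ln a\rceil$, so that $2^r\le2a^{K\ln2}\le a^K\le Z$. Define
\[
  a_0=a,\qquad B_j=\lceil a_j/K\rceil,\qquad a_{j+1}=(K-1)B_j+1 .
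\]
For $j=0,\dots,r$ we construct a layout of width at most $Z^{a_j}$ that
splits every family of linear forms in degree $2^j$. For $j=0$ take one
row, no helpers, and the space of all forms.

Suppose that layout $j<r$ has been built, with data $R,W,W_S,X_S$. Put
$N=Z^{KB_j}\ge Z^{a_j}$. Lemma~\ref{lem:pow} with $B=B_j$, followed by
Lemma~\ref{lem:poly} with $e=2^j$, gives a second layout $(R',W')$ on $N$
variables. Its width is at most $2^jZ^{(K-1)B_j}\le Z^{a_{j+1}}$. Writing
$p_j=2^jB_j$, it has density at most $p_j/Z$, reach at most $p_jZ^K$, and
at most $Z^{3Kp_j}$ rows.

For each $S\in R$ fix a list $y_S$ of $N$ linear forms that spans $X_S$,
padded with zero forms. Layout $j+1$ has row set $R\times R'$. Given
linear targets $f_{S,S'}$, we split them in two stages.
\begin{enumerate}
\item For each $S'\in R'$, split $(f_{S,S'})_{S\in R}$ with layout $j$.
  The local parts have the form $q_{S,S'}(y_S(x))$, where $q_{S,S'}$ is a
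  polynomial of degree at most $2^j$ in $N$ variables.
\item For each $S\in R$, split $(q_{S,S'})_{S'\in R'}$ with the second
  layout, and substitute $y_S(x)$ for its variables.
\end{enumerate}
This is a splitting in degree $2^{j+1}$. Its helper indices are
$(W\times R')\sqcup(R\times W')$, and row $(S,S')$ uses those in
$W_S\times\{S'\}$ and in $\{S\}\times W'_{S'}$. Its space is the image of
$X'_{S'}$ under the substitution $y_S$. None of these data depends on the
targets. The densities add, the reaches add, the numbers of rows multiply,
and the width is at most $Z^{a_{j+1}}$.

It remains to bound the parameters. From $a_{j+1}\le(1-1/K)a_j+K$ we get
\[
  a_j\le K^2+(1-1/K)^ja
\]
by induction. Hence $a_r\le K^2+1$, and $B_j\le K+a\le a^K$ for all $j$.
So $\sum_{j<r}p_j\le2^ra^K\le P$, and layout $r$ has all the stated
properties.
\end{proof}

\section{Results}\label{sec:results}

\textbf{Parameters.} Let $n$, $\lambda$ and $A$ be as in
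Theorem~\ref{thm:main}. Then $\lambda\ge2$ and $1\le A\le\lambda$. Put
$a=\lceil A\rceil+1$, so that $a\le3A$, $a\le\lambda^2$ and
$n\le\lambda^a$. In particular $P=a^{2K}\le\lambda^{4K}$. Let $Z$ be the
least power of two with $Z\ge\lambda^{10K}$. Fix the layout of
Proposition~\ref{prop:full}, and let $t$, $\kappa$ and $\rho$ be its width,
reach and density. Put $E=1+aP\le\lambda^{4K+3}$. With absolute implied
constants,
\begin{equation}\label{eq:par}
  t,\kappa\le\lambda^{O(1)},\qquad
  \rho\le\lambda^{-6K},\qquad
  E\rho\le\frac1{3\lambda},\qquad
  \log|R|=O(A^{2K}\log n).
\end{equation}
Also $E+a=O(A^{2K+1})$. So if $C$ is large enough, the hypothesis
$m\ge n^{CA^C}$ implies
\begin{equation}\label{eq:big}
  m\ge2n^2|R|^{E+a}.
\end{equation}
Add zero rows to $M$ until their total number is divisible by $|R|^{E+a}$.
There are then at most $2m$ rows. Fix a basis of each $X_S$, and call the
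resulting forms, at most $n|R|$ in all, the \emph{basic forms}.

\begin{proof}[\textbf{\upshape The data structure: proof of
  Theorem~\ref{thm:main}(b)}]
Cut the rows into groups of $|R|$ and split each group. Store the values
of all helpers. Store the values of the basic forms once, since they are
the same for every group. By \eqref{eq:par} and \eqref{eq:big}, the space
is at most $2m\rho+n|R|\le m/\lambda$. The query at position $S$ of a group
reads the basis of $X_S$ and the group's helpers in $W_S$, and evaluates
\eqref{eq:split}. These $t+\kappa\le\lambda^{O(1)}$ positions depend only
on the layout and the row number.
\end{proof}

A circuit must also pay for computing the helpers, and $n$ wires for each
is too many. We compute them recursively. Applying \eqref{eq:tele} again
would multiply the degree by $P$ at each level. We expand the product
fully instead, so that each factor $\rho$ gained in the number of helpers
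adds at most $P$ to their degree.

\begin{proof}[\textbf{\upshape The circuit: proof of
  Theorem~\ref{thm:main}(a)}]
Compute the basic forms in one layer, with at most $n^2|R|\le m$ wires.
A \emph{batch of generation $\gamma$} is a list of polynomials of degree at
most $1+\gamma P$. If $\gamma<a$, we also require its length to be
divisible by $|R|^{E+a-\gamma}$. Put $U=Et+2E(\kappa+1)$.

\emph{Claim.} Given $x$ and the basic forms, a batch of generation
$\gamma$ can be computed with at most $2U+n\lambda^{\gamma-a}$ wires per
polynomial, in depth at most $1+E\max(a-\gamma,0)$.

If $\gamma\ge a$, use one gate with $n$ inputs for each polynomial. For
$\gamma<a$ we argue by downward induction. Put $e=1+\gamma P\le E$ and cut
the batch into groups indexed by $R^e$. Write a group as in
\eqref{eq:coef}, with $N=n$.

Our layout splits the linear family $([S=T]x_i)_{S\in R}$ for each $T\in R$
and $i\in[n]$. So \eqref{eq:unit} holds for it, with $\ell_S^{T,i}$ a
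function of the forms in $X_S$ and with $\deg g_w^{T,i}\le P$. Define
$\varphi_S^{T,i}=[S=T]x_i$ for $S\in R$ and $\varphi_w^{T,i}=g_w^{T,i}$ for
$w\in W$. Then
\[
  \ell_S^{T,i}=\sum_{u\in\{S\}\cup W_S}\varphi_u^{T,i}.
\]
For $v\in(R\cup W)^e$ and $S\in R^e$, put
\[
  g_v=\sum_{T,i}\mu_{T,i}\prod_{j=1}^e\varphi_{v_j}^{T_j,i_j},\qquad
  \Lambda_S=\sum_{T,i}\mu_{T,i}\prod_{j=1}^e\ell_{S_j}^{T_j,i_j},\qquad
  V_S=\prod_{j=1}^e\bigl(\{S_j\}\cup W_{S_j}\bigr).
\]
Expanding the product gives $\Lambda_S=\sum_{v\in V_S}g_v$. The only word
of $V_S$ that lies in $R^e$ is $S$, and $g_S=f_S+c_S$. Set
$z_S=\Lambda_S+c_S$ for $S\in R^e$, and $z_v=g_v$ for all other words.
Then
\begin{equation}\label{eq:yates}
  f_S=\sum_{v\in V_S}z_v .
\end{equation}

Each $z_S$ with $S\in R^e$ is a single gate on at most $et$ basic forms.
Given the array $z$, compute all the sums \eqref{eq:yates} by summing over
one coordinate at a time. This takes $e$ layers. Each layer has at most
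$(|R|+|W|)^e=(1+\rho)^e|R|^e\le2|R|^e$ gates, of fan-in at most
$\kappa+1$. So far we have used at most $U$ wires per polynomial of the
batch.

The $g_v$ with $v\notin R^e$ remain. For each nonempty $I\subseteq[e]$,
collect from all groups the $g_v$ whose letters from $W$ occupy exactly the
positions in $I$. They have degree at most $e+|I|P=1+(\gamma+|I|)P$. Their
number is $(|W|/|R|)^{|I|}$ times the length of the batch, so it is
divisible by $|R|^{E+a-\gamma-|I|}$. Thus they form a batch of generation
$\gamma+|I|$. There are at most $E^k$ sets $I$ of size $k$. By induction
and \eqref{eq:par}, the number of wires per polynomial is at most
\[
  U+\sum_{k\ge1}(3\lambda)^{-k}\bigl(2U+n\lambda^{\gamma+k-a}\bigr)
  \le2U+n\lambda^{\gamma-a}.
\]
The depth grows by at most $E$. This proves the claim.

The padded rows of $M$ form a batch of generation 0, and
$n\lambda^{-a}\le1$. The whole circuit has at most
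$2m(2U+1)+m\le m\lambda^{O(1)}$ wires and depth at most
$aE+2=O(A^{2K+2})$.
\end{proof}

\textbf{The separation.} The comparison bounds are standard counting
arguments, which we include to fix the constants.

\begin{theorem}\label{thm:lower}
Let $2\le n\le m$ and $n\ge12\log m$. All but a fraction $3\cdot2^{-mn/6}$
of the matrices in $\F^{m\times n}$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every XOR circuit has more than $mn/(24\log m)$ wires.
\item Every linear data structure with space at most $m/2$ has query time
  $t>n/(3\log m)$.
\item Every data structure with space at most $m/2$, adaptive or not, has
  query time $t$ with $2^t>n/(3\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $w=\lfloor mn/(24\log m)\rfloor$. An XOR circuit with at most $w$
wires needs at most $n+w+1\le m^3$ nodes, including a constant zero. It is
described by $w$ ordered pairs of nodes, with a loop marking an unused
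pair, and by $m$ output nodes. This leaves at most $m^{6w+3m}\le2^{mn/2}$
matrices.

(ii) Take $s=\lfloor m/2\rfloor$. There are at most $2^{mn/2}$ choices for
the cells and at most $(s+1)^{tm}\le m^{tm}$ for the queries. If
$t\le n/(3\log m)$, this leaves at most $2^{5mn/6}$ matrices.

(iii) The matrix is determined by the $m$ decision trees and the memory
contents at the $n$ unit vectors. There are at most
$(2s)^{2^t}\le m^{2^t}$ full trees of depth $t$. The count in (ii) now
applies with $2^t$ in place of $t$.
\end{proof}

Take $\lambda=\log n$ and $m=\lceil2^{C(\log n)^{C+1}}\rceil$, with $n$
large. For almost every matrix the costs compare as follows.

\begin{center}
\small
\begin{tabular}{@{}l l l@{}}
\toprule
measure & linear operations & arbitrary operations \\
\midrule
wires per output & $n^{1-o(1)}$ & at most $(\log n)^C$ \\
probes at space $m/2$ & $n^{1-o(1)}$ &
  between $(1-o(1))\log n$ and $(\log n)^C$ \\
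\bottomrule
\end{tabular}
\end{center}

The limit on space in the second row is needed, since $m$ cells can hold
all the answers. Similarly, for each fixed $\eta$ there is a polynomial $m$
at which both costs drop from $\Omega(n/\log n)$ to $n^\eta$.

\medskip
\textbf{Nonlinear queries.} A Boolean function has \emph{probabilistic
degree} at most $e$ if some random polynomial over $\F$ of degree at most
$e$ agrees with it at each point with probability at least $2/3$. Razborov
showed that a circuit of constant depth and polynomial size with AND, OR,
NOT and XOR gates of unbounded fan-in has probabilistic degree
$(\log n)^{O(1)}$. Part (a) below therefore covers all such queries.

\begin{corollary}\label{cor:prob}
Let $f_1,\dots,f_m:\F^n\to\F$ have probabilistic degree at most $e$, where
$e\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $b$ there is $C'$ such that, if $e\le(\log n)^b$,
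  $m\ge2^{(\log n)^{C'}}$ and $n$ is large, these functions have a data
  structure with space $m/\log n$ and query time $(\log n)^{C'}$.
\item For every fixed $e$ and $0<\eta\le1$ there are $c>0$ and $C'$ such
  that, if $m\ge n^{C'}$ and $n$ is large, they have one with space $m/n^c$
  and query time $n^\eta$.
\end{enumerate}
Both structures are deterministic and always correct. Their probe positions
depend on neither $x$ nor the functions.
\end{corollary}

\begin{proof}
A polynomial of degree at most $e$ is a linear form in at most
$n'=(n+1)^e$ monomials. We use Theorem~\ref{thm:main}(b) with $n'$
variables and a value of $\lambda$ chosen below. Put
$A=\log n'/\log\lambda$ and $m_0=\lceil(n')^{CA^C}\rceil$. Cut the queries
into groups of $m_0$. If $m\ge m_0$, padding at most doubles their number.

By the Chernoff bound and a union bound over $x$, each query has a list of
$L=O(n)$ polynomials of which at least $3L/5$ are correct at every $x$.
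Within a group, the $j$th polynomials form an $m_0\times n'$ matrix
$M^{(j)}$. Apply the Chernoff bound again, now with a union bound over the
group. For each $x$ there is a sequence of $p=O(\log m_0)$ indices $j$
whose majority vote is correct at $x$ for every query in the group.

Store that sequence and the $p$ memories of the corresponding matrices
$M^{(j)}$. A query reads the sequence and its fixed positions in each
memory, decodes, and takes the majority. The total space is
$O(pm/\lambda)$ and the query time is $p(\lambda^C+O(\log n))$.

For (a), take $\lambda=(\log n')^{C+3}$. Then
$\log m_0=O((\log n')^{C+1})$ and $\log n\le\log n'\le(\log n)^{O(1)}$.
For (b), take $\lambda=n^{\eta/(2C)}$. Then $A$ is bounded and
$\log m_0=O(\log n)$. The stated bounds follow for large $n$.
\end{proof}

\textbf{The multiphase game.} In this game of P\u{a}tra\c{s}cu, Merlin sees
$M\in\F^{m\times n}$ and $x\in\F^n$, and sends advice to Bob. Then Alice,
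who sees $M$ and an index $i$, communicates with Bob, who sees $x$ and $i$.
They must decide whether row $i$ and $x$ are disjoint as sets or, in a
variant, find their inner product over $\F$.

Chattopadhyay, Edmonds, Ellen and Pitassi gave a protocol for disjointness
with about $\sqrt n$ bits of communication. Suppose that the advice has
length $o(m)$, Alice speaks once, and Bob then announces the answer. Ko and
Weinstein proved that disjointness then needs $\Omega(\sqrt n)$ bits, and
Dvo\v{r}\'ak and Loff proved that inner product needs $\Omega(n)$. Ko and
Weinstein asked for an extension to protocols in which Alice speaks last
(see Ko, \S1.2.2). For large $m$ there is none.

\begin{corollary}\label{cor:multi}
For both disjointness and inner product, and for large $n$, there are
deterministic protocols in which Bob sends one message and Alice answers,
with the following parameters.
\begin{enumerate}[label=(\alph*)]
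\item Advice $m/\log n$ and message length $(\log n)^{C'}$, if
  $m\ge2^{(\log n)^{C'}}$, for an absolute constant $C'$.
\item Advice $m/n^c$ and message length $n^\eta$, if $m\ge n^{C'}$, for
  every fixed $0<\eta\le1$ and some $c>0$ and $C'$ depending on $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Inner product with a fixed row has degree 1. For disjointness, let $u$ and
$u'$ be independent uniform linear forms supported on the row. The
polynomial $(1+u)(1+u')$ errs with probability at most $1/4$. So
Corollary~\ref{cor:prob} applies with $e=2$. Merlin sends the memory. Bob
forwards the cells of query $i$, whose positions he knows without seeing
$M$. Alice knows $M$, and hence the decoder.
\end{proof}

Thus no lower bound $n^\varepsilon$ with a fixed $\varepsilon>0$ holds for
all polynomial $m$ at advice $o(m)$. This does not refute the multiphase
conjecture, which asserts such a bound for \emph{some} polynomial $m$.

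\section{Contributions}\label{sec:contrib}

\begin{itemize}
\item \textbf{Polylogarithmic wires and probes per output} for every GF(2)
  matrix whose height exceeds a fixed quasi-polynomial in its width, and
  cost $n^\eta$ at large polynomial heights (Theorem~\ref{thm:main}).
\item \textbf{An exponential gap between linear and nonlinear cost per
  output} for almost all matrices of that quasi-polynomial height. Their
  query time at space $m/2$ is $(\log n)^{\Theta(1)}$
  (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item \textbf{Corresponding data structures for queries of low
  probabilistic degree}, and a negative answer, for large $m$, to the
  question of Ko and Weinstein (Corollaries~\ref{cor:prob}
  and~\ref{cor:multi}).
\end{itemize}

\section{Reproduction}\label{sec:repro}

No step depends on a computer calculation. The layouts are explicit, and
the helpers and local parts in Theorem~\ref{thm:main} are given by the
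displayed sums. The numerical facts behind $K$ are
\[
  \tbinom{64}{3}=64\cdot651,\qquad 5\cdot128<651,\qquad
  (\mathrm e/5)^3<(2/\mathrm e)^3<\tfrac12,\qquad K=6\cdot128\cdot3 .
\]
We have not tried to optimize $K$ or $C$. Appendix~A shows the base
identity on a small instance.

\section{Future work}\label{sec:future}

\begin{itemize}
\item \textbf{Fewer rows.} Is there one exponent $k$ such that every
  $n^k\times n$ matrix costs $n^{o(1)}$ wires per output? Our exponent grows
  as $\eta\to0$ because each factor of each monomial uses its own
  coordinate of the row index.
\item \textbf{Less space.} Our query time is polynomial in $m/s$, whereas
  Ko's lower bound is logarithmic in $m/s$. The true dependence is open.
\item \textbf{Odd characteristic.} Kits rely on the cancellation of the
  off-diagonal entries of a symmetric matrix in characteristic 2. We do not
  have a substitute over other fields.
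\end{itemize}

\section*{References}

\begin{itemize}[label={},leftmargin=1.2em,itemsep=1pt]
\item G.~Sidebottom. \emph{A 55-Addition Rank-23 Scheme for $3\times3$
  Matrix Multiplication via Exact Two-Sided Minimization.}
  arXiv:2610.27451 (2026).
\item \emph{Nonlinear Gates Help Compute Linear Boolean Maps.}
  arXiv:2612.48834 (January 2027).
\item Y.~K.~Ko. \emph{Lower Bounds for Linear Operators.} arXiv:2509.02730
  (2025).
\item S.~Jukna, G.~Schnitger. \emph{Min-rank conjecture for log-depth
  circuits.} J.~Comput.\ Syst.\ Sci.\ 77 (2011); arXiv:1005.1009.
\item S.~Jukna. \emph{Boolean Function Complexity: Advances and Frontiers.}
  Springer (2012).
\item Z.~Dvir, A.~Golovnev, O.~Weinstein. \emph{Static Data Structure Lower
  Bounds Imply Rigidity.} STOC 2019; arXiv:1811.02725.
\item M.~P\u{a}tra\c{s}cu. \emph{Towards polynomial lower bounds for dynamic
  problems.} STOC 2010.
\item A.~Chattopadhyay, J.~Edmonds, F.~Ellen, T.~Pitassi. \emph{A little
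  advice can be very helpful.} SODA 2012.
\item Y.~K.~Ko, O.~Weinstein. \emph{An Adaptive Step Toward the Multiphase
  Conjecture.} FOCS 2020.
\item P.~Dvo\v{r}\'ak, B.~Loff. \emph{Lower Bounds for Semi-adaptive Data
  Structures via Corruption.} FSTTCS 2020.
\item K.~S.~Kedlaya, C.~Umans. \emph{Fast polynomial factorization and
  modular composition.} SIAM J.~Comput.\ 40 (2011).
\item E.~Lubetzky, U.~Stav. \emph{Nonlinear index coding outperforming the
  linear optimum.} IEEE Trans.\ Inf.\ Theory 55 (2009).
\item B.~Chor, O.~Goldreich, E.~Kushilevitz, M.~Sudan. \emph{Private
  information retrieval.} J.~ACM 45 (1998).
\item D.~Woodruff, S.~Yekhanin. \emph{A geometric approach to
  information-theoretic private information retrieval.} SIAM J.~Comput.\ 37
  (2007).
\item J.~Alman, R.~Williams. \emph{Probabilistic rank and matrix rigidity.}
  STOC 2017.
\item J.~Alman. \emph{Kronecker products, low-depth circuits, and matrix
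  rigidity.} STOC 2021.
\item A.~A.~Razborov. \emph{Lower bounds on the size of bounded depth
  circuits over a complete basis with logical addition.} Math.\ Notes 41
  (1987).
\item I.~Newman. \emph{Private vs.\ common random bits in communication
  complexity.} Inf.\ Process.\ Lett.\ 39 (1991).
\item O.~B.~Lupanov. \emph{On rectifier and contact-rectifier circuits.}
  Dokl.\ Akad.\ Nauk SSSR 111 (1956).
\item F.~Yates. \emph{The Design and Analysis of Factorial Experiments.}
  Imperial Bureau of Soil Science (1937).
\end{itemize}

\section*{Appendix A: the base identity on five variables}

Take $h=5$ in Lemma~\ref{lem:base}, so that there are ten rows and five
helpers. Let row $123$ have target $x_1$, let row $124$ have target $x_4$,
and let the other targets be zero. The helpers are the partial derivatives
of $x_1x_2x_3+x_1x_2x_4$:
\[
  g_1=x_2(x_3+x_4),\qquad g_2=x_1(x_3+x_4),\qquad
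  g_3=g_4=x_1x_2,\qquad g_5=0 .
\]
Five of the rows split as follows.

\begin{center}
\small
\begin{tabular}{@{}l l l l@{}}
\toprule
row $S$ & target & helpers used & local part $\ell_S$ \\
\midrule
$123$ & $x_1$ & $g_1+g_2+g_3$ & $(x_1+x_2)(x_1+x_3+x_4)$ \\
$124$ & $x_4$ & $g_1+g_2+g_4$ & $(x_1+x_4)(x_2+x_4)+(x_1+x_2)x_3$ \\
$125$ & $0$ & $g_1+g_2+g_5$ & $(x_1+x_2)(x_3+x_4)$ \\
$134$ & $0$ & $g_1+g_3+g_4$ & $x_2(x_3+x_4)$ \\
$135$ & $0$ & $g_1+g_3+g_5$ & $x_2(x_1+x_3+x_4)$ \\
\bottomrule
\end{tabular}
\end{center}

Each local part is unchanged when the three bits named by its row are
flipped, so it is a function of the four-dimensional space $H_S$. The local
part of a row depends on the targets of other rows. In
Corollary~\ref{cor:multi}, this is where Alice uses her knowledge of the
whole matrix.

\end{document}
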